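\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Oh}{\mathcal{O}}

\title{A Short Convergence Proof for Model-free Reinforcement Learning\\
Based on the Stochastic Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem and the five-term error
decomposition of Bo, Huang and Wang for policy gradient with a learned Hamiltonian
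gradient. A single Taylor expansion of the forward state equation yields both the
smoothness of the objective and the bias of the update. No decoupling field is
constructed, and no stability estimate for the adjoint or sensitivity equation is used.
The original statement omits three provisos on which its proof relies: growth of the
policies uniform in the parameter, control of the sampling error, and small learning
rates in the error bound. We state them explicitly and show by examples that the
statement is false without any one of them. With them, we obtain every original
conclusion, with a smaller sampling coefficient and without any regularity of the
learned function.
\end{abstract}

\section{Introduction}

A policy gradient method for a controlled diffusion adjusts the parameter $\psi$ of a
feedback law so as to lower the expected cost $\J(\psi)$. By the stochastic maximum
principle (SMP), $\nabla\J(\psi)$ is the pairing of two processes: the action gradient
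of the Hamiltonian, and the sensitivity of the control to $\psi$. Bo, Huang and
Wang~\cite{BHW} learn the first from data and approximate the second using finite
differences of the state. Their main theorem \cite[Theorem~4.3]{BHW} asserts that the
costs converge and the gradients vanish along the resulting iteration, and it bounds
the optimality gap by five terms. Our purpose is to prove this result by a direct
argument.

\subsection{Literature Review}

The duality between the linearized state equation and the adjoint backward stochastic
differential equation (BSDE) is classical; see Bismut~\cite{Bismut} and
Peng~\cite{Peng}. Among convergence results for continuous-time policy gradient,
Reisinger et al.~\cite{RSZ} treat updates in a function space of feedback maps, and
Hernandez et al.~\cite{HQZZ} treat entropy-regularized randomized policies. These
algorithms differ from the one considered here.

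The closest work is \cite{BHW} itself, which contains the only earlier proof of the
theorem known to us. It obtains Lipschitz continuity of $\nabla\J$ by proving stability
of each factor in the SMP formula. In addition to moment bounds and that formula, it
uses a differentiable decoupling field, obtained through a differentiated BSDE and
Malliavin calculus (Lemma~3.2), a finite-difference estimate (Lemma~3.4), an excursion
argument for sequences (Lemma~A.1), stability of the adjoint BSDE (Lemma~A.2), and
stability of the sensitivity equation (Lemma~A.3). The sequel \cite{BHW2} on recursive
utility also develops decoupling fields and adjoint stability, under stronger
assumptions on the policies and the initial state.

The optimization tools below are known. The descent argument with errors is in the
style of Bertsekas and Tsitsiklis~\cite{BT}. That a two-sided quadratic Taylor bound
forces a Lipschitz gradient is studied by Berger et al.~\cite{BAJN}. The device of
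showing that the squared gradient norm converges, and then identifying its limit, comes
from Bottou~\cite{Bottou}. We also use a local form of Landau's interpolation
inequality~\cite{Landau}. Each of these takes a few lines and is proved below.

\subsection{Our Contributions}

The first contribution is a shorter route to the theorem. We estimate just one
remainder, the difference between a state increment and its linearization. Inserted in
the cost, this estimate gives the gradient formula together with a quadratic Taylor
bound. Read along a coordinate direction, it gives the bias of the update. The adjoint
and sensitivity equations are solved at one parameter only and are never compared
across parameters. Of the five lemmas listed above, four therefore disappear, and the
finite-difference estimate is replaced by our remainder bound. No result of \cite{BHW}
is used.

The second contribution concerns the statement, which is false as printed. The argument
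in \cite{BHW} takes the linear growth of the closed-loop coefficients to be uniform in
$\psi$ (proof of Lemma~2.1), takes the sampling error to be as small as needed, and
assumes that all learning rates are small (Appendix~A). We make these three provisos
explicit and give a counterexample to the omission of each. Our growth condition is
weaker than the one adopted in \cite{BHW2}. In particular, we keep the fourth moment of
the initial state and the square-integrable Lipschitz bound allowed in \cite{BHW}.

Sections~\ref{sec:problem} and~\ref{sec:RL} describe the control problem and the
algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives
the counterexamples, and Section~\ref{sec:conclusion} concludes. The proofs are in
Appendices~\ref{app:main} and~\ref{app:aux} and do not depend on
Section~\ref{sec:examples}.

\medskip
\noindent{\bf Notations.} The following symbols recur.
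\begin{center}
\begin{tabular}{ll}
$|\cdot|$ & Euclidean norm of a vector, matrix or tensor\\
$N^*$ & $\sup_{t\in[0,T]}|N_t|$, for a process $N$\\
$\E_0$, $\|\eta\|_k$ & $\E[\,\cdot\mid\F_0]$ and the conditional norm $(\E_0|\eta|^k)^{1/k}$\\
$\boldsymbol v_1,\dots,\boldsymbol v_p$ & the standard basis of $\R^p$\\
$C$ & a varying constant depending only on $T$, $M$ and the dimensions
\end{tabular}
\end{center}

\section{Problem Formulation}\label{sec:problem}

Let $W$ be an $r$-dimensional Brownian motion on $[0,T]$, and let $\xi$ be an
independent $\R^d$-valued random variable with $\E|\xi|^4<\infty$. Denote by $(\F_t)$
the augmented filtration they generate. Working under $\E_0$ thus amounts to freezing
the initial state. Given feedback maps $u^\psi:[0,T]\times\R^d\to\R^l$, $\psi\in\R^p$,
the state and the control solve
\begin{equation}\label{eq:state}
\dd X^\psi_t=b(t,X^\psi_t,\alpha^\psi_t)\dd t+\sigma(t,X^\psi_t,\alpha^\psi_t)\dd W_t,
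\qquad X^\psi_0=\xi,\qquad \alpha^\psi_t=u^\psi(t,X^\psi_t).
\end{equation}
The objective is
\[
\J(\psi)=\E\Big[\int_0^Tf(t,X^\psi_t,\alpha^\psi_t)\dd t+g(X^\psi_T)\Big].
\]
Write $c=(b,\sigma)$. The first assumption is Assumption~1 of \cite{BHW}.

\begin{ass}\label{ass1}
There are a constant $M$ and a function $M_1:[0,T]\to(0,\infty)$ with
$\int_0^TM_1^2\dd t\le M$ such that the following hold.
\begin{itemize}
\item[\rm(A1)] $c$ is continuous, is $C^2$ in $(x,a)$, and
$|\nabla_{(x,a)}c|+|\nabla^2_{(x,a)}c|\le M$.
\item[\rm(A2)] $f$ and $g$ are continuous, are $C^2$ in $(x,a)$, and
$|\nabla^2_{(x,a)}f|+|\nabla^2g|\le M$.
\item[\rm(A3)] $u^\psi(t,x)$ is continuous in $(t,x)$, $C^2$ in $x$ and $C^1$ in $\psi$,
and $|\nabla_xu^\psi|+|\nabla_x^2u^\psi|\le M_1(t)$. Each of $u^\psi$, $\nabla_xu^\psi$
and $\nabla_\psi u^\psi$ is Lipschitz in $\psi$ with constant $M(1+|x|)$.
\end{itemize}
\end{ass}

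Assumption~\ref{ass1} allows $u^\psi\equiv\psi$, so it cannot give moment bounds uniform
in $\psi$. The missing growth condition is the following.

\begin{ass}\label{ass2}
There is a function $M_0\ge0$ with $\int_0^TM_0^2(1+M_1^2)\dd t\le M$ such that
$|u^\psi(t,x)|\le M_0(t)(1+|x|)$ for all $(\psi,t,x)$.
\end{ass}

Up to enlarging $M$, this holds under ordinary linear growth, that is, for constant
$M_0$, with no further condition on $M_1$. It also holds with $M_0=M_1$ when
$|u^\psi(t,0)|\le M_1(t)$ and $M_1\in L^4$, as assumed in \cite[Assumption~1]{BHW2}.

As a convention on constants, we take $M$ large enough to bound also $\E|\xi|^4$,
$|\nabla g(0)|$, $\sup_t|c(t,0,0)|$ and $\sup_t|\nabla_{(x,a)}f(t,0,0)|$. The last
quantity is finite by Taylor's formula, since $f$ is locally bounded and has bounded
Hessian. Put
\[
m(t):=(1+M_0(t))(1+M_1(t)),\qquad\text{so that}\quad m\ge1,\quad\int_0^Tm^2\dd t\le C .
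\]
The closed-loop coefficients in \eqref{eq:state} have Lipschitz and growth constants
$Cm(t)$, so the equation has a unique strong solution. We need the usual Gronwall
estimate and an interpolation inequality. Both are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:gronwall}
Let $\dd N_t=B_t\dd t+\Sigma_t\dd W_t$ be an It\^o process with
$|(B_t,\Sigma_t)|\le Cm(t)(|N_t|+\rho)$ for a random variable $\rho\ge0$. Then
$\|N^*\|_k\le C(|N_0|+\|\rho\|_k)$ for $2\le k\le6$.
\end{lemma}

\begin{lemma}\label{lem:landau}
Under Assumptions~\ref{ass1} and~\ref{ass2}, $|\nabla_xu^\psi(t,x)|^2\le Cm(t)(1+|x|)$.
\end{lemma}

\section{SMP-based Reinforcement Learning}\label{sec:RL}

This section recalls the objects that define the algorithm of \cite{BHW}.

\subsection{The Hamiltonian Gradient}

Let $H(t,x,a,y,z)=b(t,x,a)^\top y+\operatorname{tr}(\sigma(t,x,a)^\top z)+f(t,x,a)$. Fix
$\psi$ and drop it from the notation. Derivatives written without arguments are
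evaluated along $(t,X_t,\alpha_t)$. The adjoint equation and the Hamiltonian gradient are
\begin{gather}
\dd Y_t=-\nabla_xH(t,X_t,\alpha_t,Y_t,Z_t)\dd t+Z_t\dd W_t,\qquad Y_T=\nabla g(X_T),
\label{eq:bsde}\\
\Ha^\psi_t:=\nabla_aH(t,X_t,\alpha_t,Y_t,Z_t).\notag
\end{gather}
Equation~\eqref{eq:bsde} is linear in $(Y,Z)$ with coefficients bounded by $M$. From
BSDE theory we use only the basic $L^2$ result \cite{PP,EPQ}: if its data
$\nabla g(X_T)$ and $\nabla_xf$ are square integrable, such an equation has a unique
square-integrable solution, and
\begin{equation}\label{eq:apriori}
\E_0\Big[(Y^*)^2+\int_0^T|Z_t|^2\dd t\Big]
\le C\,\E_0\Big[|\nabla g(X_T)|^2+\int_0^T|\nabla_xf|^2\dd t\Big].
\end{equation}
The conditional form follows from the usual one on multiplying the equation by
indicators of sets in $\F_0$.

The sensitivities $S$ of the state and $D$ of the control are defined by the linear
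equation
\begin{equation}\label{eq:sens}
\begin{gathered}
\dd S_t=(\nabla_xb\,S_t+\nabla_ab\,D_t)\dd t+(\nabla_x\sigma\,S_t+\nabla_a\sigma\,D_t)\dd W_t,
\qquad S_0=0,\\
D_t=\nabla_\psi u+\nabla_xu\,S_t .
\end{gathered}
\end{equation}

\subsection{Exploration and Exploitation}

The exploration phase returns a Borel function $h:[0,T]\times\R^d\to\R^l$, whose loss is
\[
L(h;\psi)=\frac12\,\E\int_0^T|h(t,X^\psi_t)-\Ha^\psi_t|^2\dd t .
\]
In \cite{BHW}, the process $\Ha^\psi_t$ is first rewritten as a function of
$(t,X^\psi_t)$. This motivates the form of $h$ but does not change the value of the loss.
For $\delta>0$, the exploitation phase approximates the $j$-th partial derivative of
$\J$ by
\begin{equation}\label{eq:P}
P_j(\psi,h,\delta)=\E\int_0^Th(t,X^\psi_t)^\top\widehat D^j_t\dd t,\qquad
\widehat D^j_t:=\partial_{\psi_j}u+\nabla_xu\,
\frac{X_t^{\psi+\delta\boldsymbol v_j}-X_t^\psi}{\delta}.
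\end{equation}
With learning rates $\kappa_n>0$ and increments $\delta_n>0$, the outer loop reads
\begin{equation}\label{eq:update}
\psi^{n+1}=\psi^n-\kappa_nP^n,\qquad P^n=P(\psi^n,h_n,\delta_n)+\nu^n .
\end{equation}
Here $h_n$ is the output of the inner loop, denoted $h^{\theta^*(\psi^n)}$ in \cite{BHW},
and we write $L_n=L(h_n;\psi^n)$. In Algorithm~1 of \cite{BHW}, $P^n$ is computed from
\eqref{eq:P} by a sample mean and a Riemann sum, and $\nu^n$ is the resulting Monte Carlo
discretization error. The idealized update \cite[(27)]{BHW} is the case $\nu^n=0$. The
expectations in $L$ and $P$ are taken with $\psi$ and $h$ frozen, and our results apply
to each realization of the algorithm.

\section{Main Results}\label{sec:main}

All the stochastic analysis is contained in the first result.

\begin{prop}[Taylor Bound and Bias]\label{prop}
Under Assumptions~\ref{ass1} and~\ref{ass2}, $\J$ is bounded and differentiable, with
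$\nabla\J(\psi)=\E\int_0^TD_t^\top\Ha^\psi_t\dd t$. There is $C_0>0$, depending only on
$T$, $M$ and the dimensions, such that
\begin{align}
|\J(\psi+v)-\J(\psi)-\nabla\J(\psi)^\top v|&\le C_0|v|^2,\label{eq:taylor}\\
|P(\psi,h,\delta)-\nabla\J(\psi)|^2&\le C_0\big(L(h;\psi)+\delta^2\big)\label{eq:bias}
\end{align}
for all $\psi,v\in\R^p$, all $\delta>0$ and all Borel $h$ with $L(h;\psi)<\infty$.
\end{prop}

The second result is \cite[Theorem~4.3]{BHW} with its provisos made explicit.

\begin{theorem}[Convergence of the Algorithm]\label{thm}
Under Assumptions~\ref{ass1} and~\ref{ass2}, let $(\psi^n)$ follow \eqref{eq:update}
from any $\psi^0\in\R^p$. Suppose that
\begin{equation}\label{eq:rates}
\kappa_n\to0,\qquad\sum_n\kappa_n=\infty,\qquad\sum_n\kappa_n(L_n+\delta_n^2)<\infty,
\end{equation}
and that $\sum_n\kappa_n|\nu^n|^2<\infty$, which is automatic for the idealized update.
Then $\J(\psi^n)$ has a finite limit $\J^*$, and $\nabla\J(\psi^n)\to0$. Moreover, let
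$n_0$ be any index such that $\kappa_n\le1/(8C_0)$ for all $n\ge n_0$. Then, for
$n\ge n_0$,
\begin{equation}\label{eq:error}
\begin{split}
|\J(\psi^n)-\inf\J|\le{}&|\J^*-\inf\J|
+\frac74\sum_{\lambda\ge n}\kappa_\lambda|\nabla\J(\psi^\lambda)|^2
+\frac32\sum_{\lambda\ge n}\kappa_\lambda|\nu^\lambda|^2\\
&+C\sum_{\lambda\ge n}\kappa_\lambda\delta_\lambda^2
+C\sum_{\lambda\ge n}\kappa_\lambda L_\lambda .
\end{split}
\end{equation}
\end{theorem}

\begin{remark}
Conditions \eqref{eq:rates} and the five terms in \eqref{eq:error} are those of
\cite{BHW}, with $3/2$ in place of $21/4$. Assumption~2 of \cite{BHW}, on the growth and
smoothness of the family $h^\theta$, is not needed. For $n<n_0$, \eqref{eq:error} holds
after adding the finite sum $C_0\sum_{n\le\lambda<n_0}\kappa_\lambda^2|P^\lambda|^2$,
because the first inequality in \eqref{eq:descent} below is valid at every step.
\end{remark}

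\section{Examples}\label{sec:examples}

This section shows that none of the three provisos can be dropped. In each example
$T=p=r=1$, and Assumption~\ref{ass1} and \eqref{eq:rates} hold. We take $h^\theta\equiv h$
for a single function $h$ that satisfies Assumption~2 of \cite{BHW} and gives $L_n=0$,
so the inner loop plays no role. Unless stated otherwise, $\nu^n=0$ and
$\delta_n=2^{-n}$.

\subsection{Growth of the Policies}

\emph{Without Assumption~\ref{ass2}, convergence can fail even if $\J\ge0$.}
Let $\beta\ge0$ be smooth, with $\beta(a)=0$ for $a\le0$ and $\beta(a)=a$ for $a\ge1$.
Take $d=2$, $l=1$, $\xi=0$, $\sigma=0$, $f=0$ and
\[
b=\big(\beta(a),\,2t(1-\sin a)\big),\qquad g=x_1x_2,\qquad u^\psi\equiv\psi,\qquad h=1-2x_1 .
\]
Then $\J(\psi)=\beta(\psi)(1-\sin\psi)$ and $Y\equiv(1-\sin\psi,\beta(\psi))$. If $\psi$
is a positive multiple of $2\pi$, then $\Ha^\psi_t=1-2t\psi=h(t,X^\psi_t)$ and
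$P=\J'(\psi)=1-\psi$. The choices $\psi^0=2\pi$ and $\kappa_n=2\pi/(2\pi(n+1)-1)$ give
$\psi^n=2\pi(n+1)$. Both $\J(\psi^n)$ and $|\J'(\psi^n)|$ tend to infinity.

\medskip
\noindent\emph{If Assumption~\ref{ass2} is weakened to $|u^\psi(t,0)|\le1$, then
\eqref{eq:error} fails for every constant $C$ depending only on $T$, $M$ and the
dimensions.} Let $\mu\ge0$ be continuous with $\int_0^1\mu^2\dd t\le1$. Take $d=l=4$,
$\xi=(0,0,0,1)$, $g=0$ and
\begin{gather*}
b=(a_1,0,0,0),\qquad\sigma=(0,\,1-\cos a_2,\,a_3,\,0),\qquad f=\tfrac12(x_3+a_4)^2,\\
u^\psi=(\sin\psi,\ \mu(t)x_1,\ \mu(t)x_4,\ x_2).
\end{gather*}
Assumption~\ref{ass1} holds with $M_1=1+2\mu$ and with $M$ independent of $\mu$. We have
$X^1_t=t\sin\psi$, and $X^2+X^3$ is a martingale with volatility
$s_\psi(t)=\mu(t)+1-\cos(t\mu(t)\sin\psi)$. The only nonzero component of $Y$ is
$Y^3_t=(1-t)(X^2_t+X^3_t)$. Hence the loss vanishes for
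$h=\big(0,\,0,\,(1-t)(\mu+1-\cos(\mu x_1)),\,x_2+x_3\big)$, and the It\^o isometry gives
\[
\J(\psi)=\frac12\int_0^1(1-t)s_\psi^2\dd t,\qquad
P(\psi,h,\delta)=\int_0^1(1-t)\,s_\psi\,\frac{s_{\psi+\delta}-s_\psi}{\delta}\dd t .
\]
Put $A=\int_0^1(1-t)t^2\mu^3\dd t$, which can be made arbitrarily large by concentrating
$\mu$ near $1/2$. The function $\J$ is minimal at $0$. As $\psi\downarrow0$, we have
$\J'(\psi)\sim A\psi$ and $P(\psi,h,4\psi)\sim3A\psi$. Take $\psi^0>0$ small,
$\delta_n=4\psi^n$ and $\kappa_n=1/(4A(n+1))$. Then
$0<\psi^{n+1}\le(1-\frac1{2(n+1)})\psi^n$, so $\psi^n=O(n^{-1/2})$ and \eqref{eq:rates}
holds. Also $\J(\psi^n)-\J(\psi^{n+1})\sim3A^2\kappa_n|\psi^n|^2$. Dividing
\eqref{eq:error} by $\sum_{\lambda\ge n}\kappa_\lambda|\psi^\lambda|^2$ and letting
$n\to\infty$ would give $3A^2\le\frac74A^2+16C$, which is false for large $A$.

\subsection{Sampling Errors and Large Learning Rates}

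Let $\chi$ be smooth and compactly supported with $\chi(a)=a$ on $[-2,2]$. Let
$\varphi\ge0$ be continuous with $\int_0^1\varphi\dd t=1$. Take $d=l=1$, $\xi=0$,
$b=\sigma=g=0$, $f=\varphi(t)\chi(a)$, $u^\psi\equiv\cos\psi$ and $h=\varphi$. Then
$\Ha^\psi=\varphi$ and $\J(\psi)=\cos\psi$.

\emph{A condition on $\nu^n$ is needed.} If the time grid is fixed and $\varphi$ vanishes
on it, the Riemann sum $P^n$ is zero. Starting from $\pi/2$, we get $\J'(\psi^n)=-1$ for
all $n$.

\emph{The restriction $n\ge n_0$ is needed.} Take $\varphi=1$, fix any $n$, and let
$\kappa_\lambda=1/(\lambda+1)$ for $\lambda\ne n$. By starting near $0$ we can make
$\varepsilon:=\psi^n>0$ as small as we wish. With
$\kappa_n=(\pi-\varepsilon)/\sin\varepsilon$, all later iterates equal $\pi$. The left
side of \eqref{eq:error} is $1+\cos\varepsilon$. The right side is
$\frac74(\pi-\varepsilon)\sin\varepsilon+C\sum_{\lambda\ge n}\kappa_\lambda\delta_\lambda^2$,
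which is less than $1$ if first $\varepsilon$ and then the $\delta_\lambda$ are chosen small.

\section{Conclusion}\label{sec:conclusion}

The outer loop of the SMP-based algorithm converges because the state admits a
first-order expansion in the policy parameter with a quadratic remainder. The adjoint
equation enters only through its $L^2$ bound and one integration by parts. As in
\cite{BHW}, the summability of the residual losses is a hypothesis, and we have not
addressed when the inner loop achieves it.

\appendix

\section{Proofs of Main Results}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop}]
Fix $\psi$ and $v\ne0$. Let $(X,\alpha)$ and $(\bar X,\bar\alpha)$ be the state--control
pairs for $u=u^\psi$ and $\bar u=u^{\psi+v}$. Set $\Delta X=\bar X-X$,
$\Delta\alpha=\bar\alpha-\alpha$ and
\[
w=1+|\xi|,\qquad\Lambda=1+X^*+\bar X^*+\frac{(\Delta X)^*}{|v|},\qquad R=\Delta X-Sv .
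\]
The time argument is suppressed.

\smallskip
\noindent\emph{Step 1: Moments.} By (A3),
\begin{equation}\label{eq:dalpha}
|\Delta\alpha|\le|\bar u(\bar X)-\bar u(X)|+M(1+|X|)|v|,
\end{equation}
and the first term on the right is at most $M_1|\Delta X|$. Apply
Lemma~\ref{lem:gronwall} to $X$ and $\bar X$ with $\rho=1$, and then to $\Delta X$ and
$Sv$ with $\rho=(1+X^*)|v|$. This gives
\begin{equation}\label{eq:moments}
\|\Lambda\|_6\le Cw,\qquad\|(Sv)^*\|_2\le Cw|v| .
\end{equation}
Since $|\alpha|\le m\Lambda$ and $f,g$ grow at most quadratically, $\J$ is bounded. We
also have $|\nabla_{(x,a)}f|\le Cm\Lambda$ and $|\nabla g(X_T)|\le C\Lambda$, so
\eqref{eq:apriori} yields
\begin{equation}\label{eq:Hbound}
\E_0\int_0^T|\Ha^\psi|^2\dd t\le Cw^2 .
\end{equation}

\smallskip
\noindent\emph{Step 2: The remainder.} Write $\Oh$ for any term bounded by
$Cm(t)\Lambda^3|v|^2$. We have $1+|x|\le\Lambda$ on the segment from $X$ to $\bar X$, so
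\eqref{eq:dalpha} and Lemma~\ref{lem:landau} give $|\Delta X|^2+|\Delta\alpha|^2=\Oh$.
As $c$ and $f$ have bounded Hessians,
\begin{equation}\label{eq:expand}
\phi(\bar X,\bar\alpha)-\phi(X,\alpha)=\nabla_x\phi\,\Delta X+\nabla_a\phi\,\Delta\alpha+\Oh,
\qquad\phi\in\{c,f\}.
\end{equation}
The three bounds in (A3) on $\nabla_x^2u$, and on the variation in $\psi$ of
$\nabla_xu$ and $\nabla_\psi u$, give respectively
\begin{gather*}
\bar u(\bar X)-\bar u(X)=\nabla_x\bar u(X)\Delta X+\Oh,\qquad
\nabla_x\bar u(X)\Delta X=\nabla_xu\,\Delta X+\Oh,\\
\bar u(X)-u(X)=\nabla_\psi u\,v+\Oh .
\end{gather*}
Together these say that
\begin{equation}\label{eq:control}
\Delta\alpha-Dv=\nabla_xu\,R+\Oh .
\end{equation}
By \eqref{eq:sens} and \eqref{eq:expand}, the drift and diffusion coefficients of $R$ are
$\nabla_xc\,R+\nabla_ac\,(\Delta\alpha-Dv)+\Oh$. By \eqref{eq:control}, they are bounded
by $Cm(|R|+\Lambda^3|v|^2)$. Since $R_0=0$, Lemma~\ref{lem:gronwall} and
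\eqref{eq:moments} give
\begin{equation}\label{eq:R}
\|R^*\|_2\le Cw^3|v|^2 .
\end{equation}

\smallskip
\noindent\emph{Step 3: The cost.} By \eqref{eq:expand}, \eqref{eq:control} and Taylor's
formula for $g$, the increment of the realized cost differs from
\[
\ell:=\nabla g(X_T)^\top S_Tv+\int_0^T\big(\nabla_xf^\top Sv+\nabla_af^\top Dv\big)\dd t
\]
by at most $C\Lambda(R^*+\Lambda^3|v|^2)$, because $\int_0^Tm^2\dd t\le C$. By
\eqref{eq:moments} and \eqref{eq:R}, the $\E_0$-expectation of this bound is at most
$Cw^4|v|^2$. Since $\E w^4\le C$, we obtain $|\J(\psi+v)-\J(\psi)-\E\ell|\le C|v|^2$.

By \eqref{eq:bsde}, \eqref{eq:sens} and It\^o's formula, $Y^\top Sv$ has drift
$(\Ha^\psi-\nabla_af)^\top Dv-\nabla_xf^\top Sv$. Its local martingale part is a
martingale by the Burkholder--Davis--Gundy (BDG) inequality, since $Y^*$, $(Sv)^*$ and
the diffusion coefficients of $Y$ and $Sv$ are square integrable. Hence
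$\E\ell=\E\int_0^T(\Ha^\psi)^\top Dv\dd t$. This proves differentiability, the gradient
formula and \eqref{eq:taylor}.

\smallskip
\noindent\emph{Step 4: The bias.} Take $v=\delta\boldsymbol v_j$. Then
$|\widehat D^j|\le Cm\Lambda$ and $\widehat D^j-D\boldsymbol v_j=\nabla_xu\,R/\delta$, so
\[
P_j(\psi,h,\delta)-\partial_j\J(\psi)
=\E\int_0^T\big(h(t,X)-\Ha^\psi\big)^\top\widehat D^j\dd t
+\frac1\delta\,\E\int_0^T(\Ha^\psi)^\top\nabla_xu\,R\dd t .
\]
By the Cauchy--Schwarz inequality, the first term has modulus at most
$C\sqrt{L(h;\psi)}$. By the same inequality under $\E_0$, together with
\eqref{eq:Hbound} and \eqref{eq:R}, the second has modulus at most
$C\delta\,\E w^4\le C\delta$. This proves \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $\J_n=\J(\psi^n)$, $G_n=\nabla\J(\psi^n)$ and $e_n=P^n-G_n$. By \eqref{eq:bias},
\begin{equation}\label{eq:e}
|e_n|^2\le2|\nu^n|^2+2C_0(L_n+\delta_n^2),
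\end{equation}
so $\sum_n\kappa_n|e_n|^2<\infty$. For $n\ge n_0$, \eqref{eq:taylor} with
$v=-\kappa_nP^n$ gives
\begin{equation}\label{eq:descent}
\big|\J_n-\J_{n+1}-\kappa_n|G_n|^2\big|
\le\kappa_n|G_n||e_n|+C_0\kappa_n^2|P^n|^2
\le\tfrac34\kappa_n\big(|G_n|^2+|e_n|^2\big).
\end{equation}
One side of \eqref{eq:descent} reads
$\frac14\kappa_n|G_n|^2\le\J_n-\J_{n+1}+\frac34\kappa_n|e_n|^2$. As $\J$ is bounded, it
follows that $\sum_n\kappa_n|G_n|^2<\infty$. Inequality \eqref{eq:descent} also gives
$|\J_n-\J_{n+1}|\le\frac74\kappa_n|G_n|^2+\frac34\kappa_n|e_n|^2$. Thus $\J_n$ converges,
and summing this bound from $n$ onward and using \eqref{eq:e} proves \eqref{eq:error}.

It remains to show that $G_n\to0$. Let $Q(\psi,v)$ be the expression inside the absolute
value in \eqref{eq:taylor}. For $|z|=|v|$,
\[
\big(\nabla\J(\psi+v)-\nabla\J(\psi)\big)^\top z
=Q(\psi,v+z)-Q(\psi,v)-Q(\psi+v,z)\le6C_0|v|^2 .
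\]
Hence $|G_{n+1}-G_n|\le6C_0\kappa_n|P^n|$, and for $n\ge n_0$,
\[
\big||G_{n+1}|^2-|G_n|^2\big|\le C\kappa_n\big(|G_n|^2+|e_n|^2\big).
\]
The right side is summable, so $|G_n|^2$ converges. Its limit is zero because
$\sum_n\kappa_n|G_n|^2<\infty$ and $\sum_n\kappa_n=\infty$.
\end{proof}

\section{Proofs of Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:gronwall}]
By stopping and monotone convergence we may assume that $N-N_0$ is bounded. Put
$y(t)=\|\sup_{s\le t}|N_s|\|_k^2$. The Cauchy--Schwarz inequality for the drift, the BDG
inequality for the stochastic integral, and then Minkowski's inequality in $L^{k/2}$, all
under $\E_0$, give
\[
y(t)\le C|N_0|^2+C\int_0^tm(s)^2\big(y(s)+\|\rho\|_k^2\big)\dd s .
\]
Gronwall's lemma applies since $\int_0^Tm^2\dd s\le C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:landau}]
Let $\phi$ be a component of $u^\psi(t,\cdot)$ and put $y=x+\nabla\phi(x)/M_1(t)$. By
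(A3), $|y-x|\le1$. Taylor's formula and Assumption~\ref{ass2} give
\[
\frac{|\nabla\phi(x)|^2}{2M_1(t)}\le\phi(y)-\phi(x)\le M_0(t)(3+2|x|).
\]
Sum over the components and use $M_0M_1\le m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BAJN} G.~O. Berger, P.-A. Absil, R.~M. Jungers and Yu.~Nesterov (2020): On the
quality of first-order approximation of functions with H\"older continuous gradient.
arXiv:2001.07946.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis (2000): Gradient convergence in
gradient methods with errors. \emph{SIAM J. Optim.} 10(3), 627--642.

\bibitem{Bismut} J.-M. Bismut (1978): An introductory approach to duality in optimal
stochastic control. \emph{SIAM Rev.} 20(1), 62--78.

\bibitem{BHW} L.~Bo, Y.~Huang and J.~Wang (2026): Model-free reinforcement learning for
continuous time and state: A stochastic maximum principle approach. arXiv:2609.38745.

\bibitem{BHW2} L.~Bo, Y.~Huang and J.~Wang (2026): Data-driven policy gradient learning
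for continuous-time stochastic control under recursive utility. arXiv:2612.36407.

\bibitem{Bottou} L.~Bottou (1998): Online learning and stochastic approximations. In
\emph{On-line Learning in Neural Networks} (D.~Saad, ed.), Cambridge University Press.

\bibitem{EPQ} N.~El Karoui, S.~Peng and M.~C. Quenez (1997): Backward stochastic
differential equations in finance. \emph{Math. Finance} 7(1), 1--71.

\bibitem{HQZZ} M.~Hernandez, X.~Qing, M.~Zhou and Y.~Zhu (2026): Continuous-time policy
gradient from discrete data: Convergence analysis and model-free algorithms.
arXiv:2610.28580.

\bibitem{Landau} E.~Landau (1913): Einige Ungleichungen f\"ur zweimal differentiierbare
Funktionen. \emph{Proc. London Math. Soc.} (2) 13, 43--49.

\bibitem{PP} E.~Pardoux and S.~Peng (1990): Adapted solution of a backward stochastic
differential equation. \emph{Systems Control Lett.} 14, 55--61.

\bibitem{Peng} S.~Peng (1990): A general stochastic maximum principle for optimal control
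problems. \emph{SIAM J. Control Optim.} 28(4), 966--979.

\bibitem{RSZ} C.~Reisinger, W.~Stockinger and Y.~Zhang (2022): Linear convergence of a
policy gradient method for some finite horizon continuous time control problems.
arXiv:2203.11758.

\end{thebibliography}

\end{document}
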